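# Minimax estimation of a distribution function under bounded Berkson errors and ordinary smooth classical errors: a percolation formula

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $W=X+\delta$ and $Y=X+\varepsilon$, where $X$, $\delta$, $\varepsilon$ are independent and both error laws are known. We study the pointwise minimax risk of estimating the distribution function of $W$ from $n$ copies of $Y$. The classical error $\varepsilon$ is ordinary smooth of order $\beta$, has a finite mean and satisfies the usual derivative condition. The density of $X$ lies in a Sobolev class of index $\alpha>\max\{-1/2,1/2-\beta\}$. The Berkson error $\delta$ is any bounded random variable. For $\alpha\ge0$ we determine the risk up to constants and show that the spectral cut-off estimator is always rate optimal. For $\alpha<0$ we determine it up to a factor $\ln^2n$: it is governed by the largest wavelet coefficient of the distribution function of $\delta$ retained by a fractal percolation. For a family of Berkson errors built from biased binary digits we remove this factor. The resulting rates have two phase transitions and contain Bramson's logarithmic correction for branching random walks. Below the first transition, the spectral cut-off estimator loses a power of $n$ for every deterministic cut-off.

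**Keywords** Cumulative distribution function · Deconvolution · Berkson errors · Minimax lower bounds · Fractal percolation · Branching random walk

**Mathematics Subject Classification** 62G05 · 62G20 · 60J80

## 1 Introduction

Let $X$, $\delta$ and $\varepsilon$ be independent real random variables, and put
$$W=X+\delta,\qquad Y=X+\varepsilon. \tag{1.1}$$
In an exposure study, $X$ may be the ambient level of a pollutant, $Y$ its reading on an instrument, and $W$ the dose received by an individual. The laws of the Berkson error $\delta$ and the classical error $\varepsilon$ are known, while the density $f_X$ is not. The task is to recover the cumulative distribution function (cdf) $F_W$ from independent copies $Y_1,\dots,Y_n$ of $Y$.

For $\alpha>-1/2$ and $L>0$, let $\mathcal S(\alpha,L)$ consist of the densities whose characteristic function $\varphi_X$ satisfies $\int|\varphi_X(t)|^2(1+t^2)^\alpha dt\le L$. The maximal and minimax risks are
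$$\mathcal R[\widehat F]:=\sup_{f_X\in\mathcal S(\alpha,L)}\ \sup_{x\in\mathbb R}\mathbb E|\widehat F(x)-F_W(x)|^2,\qquad \mathcal R_n:=\inf_{\widehat F}\mathcal R[\widehat F].$$

The case $\delta\equiv0$ has a long history; see Fan (1991), Hall and Lahiri (2008), Dattner et al. (2011), Dattner et al. (2016) and, for recent work under weak local assumptions, Mynbaev et al. (2026). With both errors present, Delaigle (2007) and Rimal and Pensky (2019) estimated the density of $W$.

The closest work is Phuong et al. (2022), who extended the spectral cut-off estimator of Dattner et al. (2011) to (1.1). Suppose that $|\varphi_\varepsilon(t)|\asymp|t|^{-\beta}$ and $|\varphi_\delta(t)|\lesssim|t|^{-\beta_\delta}$ at infinity, with $\beta>\beta_\delta+1/2$ and $\alpha+\beta>1/2$. They bounded its risk by a multiple of $n^{-(2\alpha+2\beta_\delta+1)/(2\alpha+2\beta)}$. Their matching lower bound requires $\alpha>1/2$, a pointwise lower bound on $|\varphi_\delta|$, and a smooth argument of $\varphi_\delta$. Rates for other linear functionals are likewise expressed through Fourier decay (Butucea and Comte 2009; Pensky 2017). The general theory of convex models (Donoho and Liu 1991; Juditsky and Nemirovski 2009) reduces such risks to a modulus of continuity, which then has to be evaluated.

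We ask how far the cut-off estimator can be improved when nothing but boundedness is required of $\delta$. Under assumptions **(A1)**–**(A3)** below, the answer changes at $\alpha=0$.

For $\alpha\ge0$ the rate cannot be improved for any $\delta$ (Theorem 4.1). For $\alpha<0$ the Sobolev constraint bounds a Riesz energy, and the nonnegativity of $f_X$ starts to matter. A weighted sum of squared wavelet coefficients of $F_\delta$ must then be replaced by an expected maximum over a percolation cluster. This gives $\mathcal R_n$ within a factor $\ln^2n$ for every bounded $\delta$ (Theorem 4.2). For a family of self-similar errors, possibly smoothed by uniform variables, we find $\mathcal R_n$ up to constants (Theorem 5.1). If $\beta\ge1$, then for every $\alpha<0$ this family contains an error for which all deterministic cut-offs are polynomially suboptimal (Theorem 5.2).

Several tools are borrowed. The link between percolation and capacity is due to Lyons (1992), and the dyadic form of Riesz energy appears in Pemantle and Peres (1995). Our superposition of equilibrium measures follows the proof of Maz'ya's capacitary inequality (see Adams and Hedberg 1996). The first phase transition is the freezing transition of Derrida and Spohn (1988). The logarithmic corrections and the barrier arguments behind them come from Bramson (1978), Addario-Berry and Reed (2009), Hu and Shi (2009), Aïdékon (2013), Aïdékon and Shi (2014) and Madaule (2017); we prove the versions that we need. We are not aware of earlier work connecting these objects to a deconvolution risk.

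Section 2 defines the estimator and Sect. 3 bounds its bias and variance. Section 4 contains the general minimax results and Sect. 5 the exact rates for the examples. The proofs are collected in Sect. 6.

## 2 Notations and the estimator

### 2.1 Notations

We write $\varphi_g(t):=\int g(x)e^{\mathrm itx}dx$, and $\|g\|_{(\nu)}^2:=\int|\varphi_g(t)|^2(1+t^2)^\nu dt$ for the norm of the Sobolev space $H^\nu$. The constants $c$, $C$ and those implied by $\lesssim$, $\asymp$ may depend on $\alpha$, $L$, the error laws and the wavelet chosen below. They never depend on $n$, $x$ or $f_X$. We take $n\ge2$ and assume throughout:

**(A1)** $\varepsilon$ has a density, $\mathbb E|\varepsilon|<\infty$, and for some $\beta>0$ and all $t$,
$$|\varphi_\varepsilon(t)|\asymp(1+|t|)^{-\beta},\qquad|\varphi_\varepsilon'(t)|\lesssim(1+|t|)^{-\beta}.$$

**(A2)** $\delta$ is bounded.

**(A3)** $\alpha>-1/2$ and $\alpha+\beta>1/2$.

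Gamma and Laplace errors satisfy **(A1)**. The law of $\delta$ may be discrete or singular. By the Cauchy–Schwarz inequality, $\|f_Y\|_\infty\lesssim\|\varphi_X\varphi_\varepsilon\|_1\lesssim1$. We abbreviate
$$s:=2\alpha+1,\qquad\gamma:=2\beta-1.$$

Let $\mathcal D$ be the set of intervals $I=2^{-j}[l,l+1)$ with $j\ge0$ and $l\in\mathbb Z$. We call $j=j(I)$ the generation of $I$. Fix an integer $r>\max\{\alpha,\beta\}+1$. Take a Daubechies scaling function $\phi$ and wavelet $\psi$ of class $C^r$, supported in $[-R,R]$ with $R\in\mathbb N$, such that $\psi$ has $r$ vanishing moments. Put
$$\psi_I(x):=\psi(2^jx-l),\qquad I^*:=2^{-j}[l-R,l+R].$$
For $|\nu|<r$ one has (Meyer 1992)
$$\Big\|\sum_ly_l\phi(\cdot-l)+\sum_Iy_I\psi_I\Big\|_{(\nu)}^2\asymp\sum_ly_l^2+\sum_I|I|^{1-2\nu}y_I^2. \tag{2.1}$$
We write $J\sim I$ if $J$ and $I$ have the same generation and their indices $l$ differ by at most $R+1$. For an array $(a_I)$, set $\bar a_I:=\max_{J\sim I}|a_J|$.

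The cdf of the Berkson error has the expansion
$$F_\delta=G_0+\sum_{I\in\mathcal D}c_I\psi_I,\qquad c_I:=|I|^{-1}\int F_\delta\psi_I. \tag{2.2}$$
Here $G_0\in C^r$ and $G_0'$ has compact support. The partial sums over generations converge boundedly at the continuity points of $F_\delta$. Since $\int\psi=0$, we have $|c_I|\lesssim\mathbb P(\delta\in I^*)$. Finally, let
$$\pi_I:=\min\{|I|^s,\ n^{-1}|I|^{-\gamma}\}.$$

### 2.2 The estimator

With $\widehat\varphi_Y$ the empirical characteristic function, the estimator of Phuong et al. (2022) is
$$\widehat F_{W;T}(x):=\frac12-\frac1\pi\int_0^T\frac1t\,\Im\Big\{\frac{\widehat\varphi_Y(t)\varphi_\delta(t)}{\varphi_\varepsilon(t)}e^{-\mathrm itx}\Big\}dt.$$
Since $F_W(x)=\mathbb EF_\delta(x-X)$, it amounts to approximating $F_\delta$ at the same resolution everywhere. For $\alpha<0$, that is $0<s<1$, we let the resolution vary with the location.

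To this end we introduce an auxiliary experiment, with probability $\mathbf P$ and expectation $\mathbf E$. All intervals of generation zero are *alive*. Each half of an alive interval is alive with probability $2^{-s}$. An alive interval $I$ is *marked* with probability $\pi_I/|I|^s$. All these choices are independent. Thus $I$ is alive with probability $|I|^s$ and marked with probability $\pi_I$.

For a bounded array $a\ge0$, define
$$M(a):=\sup\{a_I: I\text{ is marked}\},\qquad\lambda_I:=\mathbf E[M(a)\mid I\text{ is alive}],$$
where $\sup\emptyset:=0$. Put
$$\mathcal K:=\{I:\bar a_I>2\bar\lambda_I\},\qquad G:=G_0+\sum_{I\in\mathcal K}c_I\psi_I.$$
The sum has finitely many nonzero terms, because $a_I\le\lambda_I$ whenever $\pi_I=|I|^s$.

The function $G_0-G_0*f_\varepsilon=G_0'*(\mathbb I_{[0,\infty)}-F_\varepsilon)$ belongs to $H^\beta$, since $\mathbb E|\varepsilon|<\infty$. Let $K\in L^2$ have Fourier transform $\varphi_{G-G_0*f_\varepsilon}/\varphi_\varepsilon$. Then $(G_0+K)*f_\varepsilon=G$, so
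$$\widehat F_{W;a}(x):=\frac1n\sum_{i=1}^n(G_0+K)(x-Y_i) \tag{2.3}$$
has mean $\mathbb EG(x-X)$.

**Remark 1** The percolation only serves to define the numbers $\lambda_I$. The estimator (2.3) is linear and not randomized. It depends on $\alpha$, and we do not study adaptation.

## 3 Bias and variance

In this section $\alpha<0$, and $a\ge0$ is a fixed bounded array with $|c_I|\lesssim\bar a_I$.

**Lemma 3.1** *We have $\operatorname{Var}\widehat F_{W;a}(x)\lesssim n^{-1}+\mathbf EM(a)^2$.*

**Lemma 3.2** *We have*
$$|\mathbb E\widehat F_{W;a}(x)-F_W(x)|^2\lesssim n^{-1}+(\ln n)^2\,\mathbf EM(a)^2.$$
*The factor $(\ln n)^2$ can be omitted if, for some $\varrho<1$,*
$$a_{I'}\le\varrho\,a_I\quad\text{whenever }I'\text{ is a half of }I. \tag{3.1}$$

The proof of Lemma 3.2 bounds $|F_\delta-G|$ pointwise by a potential and then integrates against the law of $X$. This is where the nonnegativity of $f_X$ enters.

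## 4 Upper and minimax lower bounds

Put $T_1:=n^{1/(2\alpha+2\beta)}$ and
$$\Delta_n:=\frac1n+\int_1^\infty\frac{|\varphi_\delta(t)|^2}{t^2}\min\Big\{t^{-2\alpha},\frac{t^{2\beta}}n\Big\}dt.$$

**Theorem 4.1** *Under **(A1)**–**(A3)**,*
$$\mathcal R[\widehat F_{W;T_1}]\lesssim\Delta_n\asymp n^{-1}+\sum_I\pi_Ic_I^2.$$
*If $\alpha\ge0$, then $\mathcal R_n\asymp\Delta_n$, so $\widehat F_{W;T_1}$ is rate optimal.*

For $\alpha<0$ the sum in this theorem equals $\mathbf E\sum_{I\text{ marked}}c_I^2$. Our main general result replaces the sum over marked intervals by a supremum.

**Theorem 4.2** *Let **(A1)**–**(A3)** hold with $\alpha<0$, and let $M:=\sup\{|c_I|:I\text{ is marked}\}$. Then*
$$n^{-1}+\mathbf EM^2\ \lesssim\ \mathcal R_n\ \lesssim\ n^{-1}+(\ln n)^2\,\mathbf EM^2.$$
*The estimator (2.3) with $a_I=|c_I|$ achieves the upper bound.*

**Remark 2** Suppose that the law of $\delta$ is a mixture of a compactly supported law, with positive weight, and a law with a density in $H^\beta$. Gamma and Laplace laws have this form. The contribution of the second component to $F_W$ has an unbiased estimator with variance $O(1/n)$: use (2.3) with $G=G_0$ equal to its cdf. Also $\mathcal R_n\gtrsim1/n$ for every law of $\delta$, by Lemma 6.2. Hence $\mathcal R_n$ has the same order for $\delta$ and for its compactly supported component, and so does $\Delta_n$.

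For such errors and $\alpha\ge0$, it follows that $\mathcal R_n\asymp n^{-1}\ln n$ when $|\varphi_\delta(t)|\asymp(1+|t|)^{-\beta_\delta}$ and $\beta=\beta_\delta+1/2$. The logarithm that Phuong et al. (2022, Remark 4(a)) regarded as a loss is therefore necessary there.

## 5 Examples with exact rates

Fix $p\in(0,1)\setminus\{1/2\}$ and an integer $d\ge0$. Let
$$\delta=\sum_{j\ge1}\omega_j2^{-j}+U_1+\dots+U_d, \tag{5.1}$$
where the $\omega_j$ are Bernoulli($p$), the $U_i$ are uniform on $[0,1]$, and all are independent. This error is continuous and satisfies $|\varphi_\delta(t)|\lesssim(1+|t|)^{-d}$. It has a density if $d\ge1$. For $q>0$ put
$$\tau(q):=qd-\log_2\big(p^q+(1-p)^q\big),\qquad D(q):=q\tau'(q)-\tau(q).$$
The function $\tau$ is strictly concave and increases to infinity. The number $D(q)$ is the binary entropy of $p_q:=p^q/(p^q+(1-p)^q)$, and it decreases strictly from $1$ to $0$.

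We consider the nonparametric range $\tau(2)<\gamma$. Define $q_1>2$ by $\tau(q_1)=\gamma$. If $s<1$, define $q_0$ by $D(q_0)=s$ and put
$$\sigma:=\tau'(q_0)=\frac{\tau(q_0)+s}{q_0}.$$

**Theorem 5.1** *Let **(A1)** and **(A3)** hold, let $\delta$ be as in (5.1), and suppose that $\tau(2)<\gamma$. Then*
$$\mathcal R_n\asymp\begin{cases}
n^{-(\tau(2)+s)/(\gamma+s)}&\text{(a) if }s>D(2),\\[2pt]
n^{-(\tau(2)+s)/(\gamma+s)}(\ln n)^{-1/2}&\text{(b) if }s=D(2),\\[2pt]
n^{-2\sigma/(\gamma+s)}(\ln n)^{-3/q_0}&\text{(c) if }D(q_1)<s<D(2),\\[2pt]
n^{-2/q_1}(\ln n)^{-1/q_1}&\text{(d) if }s=D(q_1),\\[2pt]
n^{-2/q_1}&\text{(e) if }s<D(q_1).
\end{cases}$$

In all five cases $\Delta_n\asymp n^{-(\tau(2)+s)/(\gamma+s)}$, so the Fourier expression is sharp only in (a). The exponent $3/q_0$ is $2/q_0$ times Bramson's constant $3/2$. In (e) the rate no longer depends on $\alpha$.

Retuning the cut-off does not recover these rates.

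**Theorem 5.2** *In cases (c), (d) and (e) of Theorem 5.1,*
$$\inf_{T>0}\mathcal R[\widehat F_{W;T}]\ge n^{-2\sigma/(2\sigma+\gamma-\tau(2))-o(1)}.$$
*Consequently $\inf_T\mathcal R[\widehat F_{W;T}]\ge n^{c}\,\mathcal R_n$ for some $c>0$ and all large $n$.*

If $\beta\ge d+1$, then $\tau(2)<2d+1\le\gamma$, and all five cases occur as $\alpha$ varies. Moreover $D(2)\to1$ as $p\to1/2$. Thus, for $\beta\ge1$, the optimality statement in Theorem 4.1 extends to no negative $\alpha$.

For a numerical illustration, take a Laplace error $\varepsilon$, $p=1/3$ and $d=0$. The transitions occur at $\alpha\approx-0.139$ and $\alpha\approx-0.412$. At $\alpha=-0.45$ the minimax exponent is about $0.385$. The exponent of $\Delta_n$ is about $0.306$, and no deterministic cut-off exceeds $0.358$.

## 6 Proofs

**Lemma 6.1** *Let $-1/2<\alpha<0$. For integrable $g\ge0$,*
$$\|g\|_{(\alpha)}^2\asymp\sum_{J\in\mathcal D}|J|^{-s}\Big(\int_Jg\Big)^2.$$

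*Proof* The integral $\iint(1-2^j|x-y|)_+\,g(x)g(y)\,dx\,dy$ lies between $1/4$ and $3$ times $\sum_{j(J)=j}(\int_Jg)^2$. It equals
$$\frac1{2\pi}\int|\varphi_g(t)|^2\,2^{-j}\operatorname{sinc}^2(2^{-j-1}t)\,dt,$$
where $\operatorname{sinc}u=(\sin u)/u$. Multiply by $2^{js}$ and sum over $j\ge0$. Splitting the sum at $2^j=|t|$ shows that $\sum_j2^{2\alpha j}\operatorname{sinc}^2(2^{-j-1}t)\asymp(1+t^2)^\alpha$. □

We shall use an orthogonal system attached to the percolation. For $|J|<1$ with parent $J^-$, and for $I\in\mathcal D$, put
$$\Xi_J:=\frac{\mathbb I\{J\text{ alive}\}}{|J|^s}-\frac{\mathbb I\{J^-\text{ alive}\}}{|J^-|^s},\qquad\Xi_I':=\frac{\mathbb I\{I\text{ marked}\}}{\pi_I}-\frac{\mathbb I\{I\text{ alive}\}}{|I|^s}.$$
These variables and the constant $1$ are pairwise orthogonal, since the product of any two contains a centred factor independent of the remaining factors. Moreover,
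$$\mathbf E\Xi_J^2=(1-2^{-s})|J|^{-s},\qquad\mathbf E(\Xi_I')^2=\pi_I^{-1}-|I|^{-s}\le n|I|^\gamma. \tag{6.1}$$

***Proof of Lemma 3.1*** Put
$$u_J:=\mathbf E[M(a)\Xi_J]=\lambda_J-\lambda_{J^-},\qquad v_I:=\mathbf E[M(a)\Xi_I'].$$
Bessel's inequality and (6.1) give
$$(\mathbf EM(a))^2+\sum_{|J|<1}|J|^su_J^2+\frac1n\sum_I|I|^{-\gamma}v_I^2\le\mathbf EM(a)^2. \tag{6.2}$$
We also have $a_I\le\mathbf E[M(a)\mid I\text{ marked}]=\lambda_I+v_I$. Hence $\bar a_I\le2\bar v_I$ for $I\in\mathcal K$. Since $G_0$ and $f_Y$ are bounded, **(A1)** and (2.1) yield
$$n\operatorname{Var}\widehat F_{W;a}(x)\lesssim1+\|K\|_2^2\lesssim1+\sum_{I\in\mathcal K}|I|^{-\gamma}c_I^2\lesssim1+\sum_I|I|^{-\gamma}v_I^2.$$
Now apply (6.2). □

***Proof of Lemma 3.2*** The density of $Z:=x-X$ belongs to $\mathcal S(\alpha,L)$. By (2.2), the absolute bias is at most a constant times
$$\mathbb E\sum_{I\notin\mathcal K}|c_I|\,\mathbb I\{Z\in I^*\}. \tag{6.3}$$
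Define
$$\Lambda(z):=\mathbf EM(a)+\sum_{|J|<1}|u_J|\,\mathbb I\{\operatorname{dist}(z,J)\le(2R+2)|J|\}.$$
The Cauchy–Schwarz inequality, Lemma 6.1 and (6.2) give $(\mathbb E\Lambda(Z))^2\lesssim\mathbf EM(a)^2$. If $z\in I^*$, summing the increments $u_J$ over ancestors gives $\bar\lambda_I\le\Lambda(z)$. Therefore
$$|c_I|\lesssim\bar a_I\le2\Lambda(z)\qquad(I\notin\mathcal K,\ z\in I^*). \tag{6.4}$$

Each generation thus contributes $O(\mathbb E\Lambda(Z))$ to (6.3). Generation $j$ also contributes $O(2^{-js/2})$, because $\sum_{j(I)=j}|c_I|\lesssim1$ and $\mathbb P(Z\in I^*)\lesssim|I|^{s/2}$ by Lemma 6.1. Use the first bound for $j\le s^{-1}\log_2n$ and the second for larger $j$. This proves the first assertion.

Now assume (3.1) and fix $z$. Among the intervals $I\notin\mathcal K$ with $z\in I^*$, choose one of smallest generation $j$. Let $z\in(I')^*$ and $2^{j(I')-j}\ge2R+2$. Every $J\sim I'$ then lies within $2^{-j}$ of $z$, so its ancestor $J'$ of generation $j$ satisfies $J'\sim I$. Hence
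$$\bar a_{I'}\le\varrho^{j(I')-j}\,\bar a_I\le2\varrho^{j(I')-j}\Lambda(z).$$
The boundedly many remaining generations are covered by (6.4). The sum in (6.3) is therefore $O(\Lambda(Z))$. □

**Lemma 6.2** *Fix a compact interval and a constant $A$. Let $g,h$ be integrable functions supported in that interval, with $|h|\le g$, $\int h=0$ and*
$$\|g\|_{(\alpha)}+\|h\|_{(\alpha)}+\sqrt n\,\|h\|_{(-\beta)}\le A.$$
*Then $\mathcal R_n\gtrsim(\int hF_\delta)^2$. In particular $\mathcal R_n\gtrsim1/n$. Assumption **(A2)** is not needed.*

*Proof* Let $\chi\ge0$ be smooth, compactly supported and equal to one on the interval. Then $\int g=\int g\chi\lesssim1$. Let $f$ be a Cauchy density whose scale is so large that $\|f\|_{(\alpha)}^2\le L/4$. For a small constant $c$, both
$$f_0:=\Big(1-c\int g\Big)f+cg,\qquad f_1:=f_0+ch$$
belong to $\mathcal S(\alpha,L)$, and $f_0\ge f/2$. Use them as densities of $-X$. The two values of $F_W(0)$ differ by $c\int hF_\delta$.

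We have $(f*f_{-\varepsilon})(y)\gtrsim(1+y^2)^{-1}$. By Plancherel's identity and **(A1)**,
$$\int\frac{(h*f_{-\varepsilon})^2}{f*f_{-\varepsilon}}\lesssim\|h\|_{(-\beta)}^2+\|xh\|_{(-\beta)}^2\lesssim\|h\|_{(-\beta)}^2. \tag{6.5}$$
The last step holds because multiplication by $x\chi(x)$ is bounded on $H^{-\beta}$. The chi-square divergence for one observation is thus $O(1/n)$, and that for the sample is bounded. The two-point inequality (Tsybakov 2009, Theorem 2.2) gives the claim.

For the bound $1/n$, take $h=n^{-1/2}h_0$, where $h_0$ is a fixed test function with $\int h_0=0$ and $\int h_0F_\delta\ne0$. Let $g$ be a multiple of $\chi$. □

For a finitely supported array $w\ge0$, put
$$h_w:=\sum_Iw_I\operatorname{sgn}(c_I)|I|^{-1}\psi_I,\qquad\operatorname{sgn}0:=0.$$
This function has integral zero and is supported in a fixed compact interval. By (2.1),
$$\int h_wF_\delta=\sum_Iw_I|c_I|,\qquad\|h_w\|_{(\alpha)}^2+n\|h_w\|_{(-\beta)}^2\lesssim\sum_I\frac{w_I^2}{\pi_I}. \tag{6.6}$$

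***Proof of Theorem 4.1*** By **(A1)**, $|\varphi_\varepsilon(t)|^2\ge1-C|t|$. Proposition 3.3 of Phuong et al. (2022) therefore bounds the mean squared error of $\widehat F_{W;T}(x)$, for $T\ge1$, by a constant times
$$\Big(\int_T^\infty\frac{|\varphi_X\varphi_\delta|}{t}dt\Big)^2+\frac1n+\frac{\|\varphi_X\varphi_\varepsilon\|_1}{n}\int_{t_0}^T\frac{|\varphi_\delta|^2}{t^2|\varphi_\varepsilon|^2}dt,$$
where $t_0\in(0,1]$ depends on the law of $\varepsilon$. Their proof is unchanged when $f_\delta(v)dv$ is replaced by an arbitrary law. Applying the Cauchy–Schwarz inequality to the first term gives $\mathcal R[\widehat F_{W;T_1}]\lesssim\Delta_n$.

Next, put $F^\circ:=F_\delta-G_0$ and consider
$$\inf_g\big\{\|F^\circ-g\|_{(-\alpha)}^2+n^{-1}\|g\|_{(\beta)}^2\big\}.$$
Minimizing coefficient by coefficient in (2.1) shows that this has order $\sum\pi_Ic_I^2$. Minimizing frequency by frequency shows that it has order
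$$\int|\varphi_{F^\circ}(t)|^2\min\{(1+t^2)^{-\alpha},\ n^{-1}(1+t^2)^\beta\}\,dt.$$
Here $|\varphi_{F^\circ}(t)|=|\varphi_\delta(t)-\varphi_{G_0'}(t)|/|t|$ is bounded. The range $|t|\le1$ contributes $O(1/n)$, and so does the term $\varphi_{G_0'}$ on $|t|>1$. Thus $\Delta_n\asymp n^{-1}+\sum\pi_Ic_I^2$.

Finally, let $\alpha\ge0$. On a finite set of intervals with $c_I\neq0$, take $w_I$ proportional to $\pi_I|c_I|$ with $\sum w_I^2/\pi_I=1$. If $\alpha<1$, put $g=|h_w|$. Then $\|g\|_{(\alpha)}\lesssim\|h_w\|_{(\alpha)}$, trivially for $\alpha=0$ and by the description of the norm through first differences otherwise. If $\alpha\ge1$, then $\|h_w\|_\infty\lesssim1$ and a fixed smooth $g$ suffices. Apply Lemma 6.2 and (6.6), and let the finite set increase. This gives $\mathcal R_n\gtrsim\sum\pi_Ic_I^2$. □

For $\alpha<0$ define the energy
$$\mathcal E(w):=\mathbf E\Big(\sum_I\frac{w_I}{\pi_I}\mathbb I\{I\text{ marked}\}\Big)^2=\sum_{I,I'}\kappa(I,I')w_Iw_{I'}.$$
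Here $\kappa(I,I)=1/\pi_I$. For $I\ne I'$ we have $\kappa(I,I')=|J|^{-s}$, where $J$ is the smallest member of $\mathcal D$ containing both, and $\kappa(I,I')=1$ if there is none.

Let $w_J^+:=\sum_{I\subseteq J}w_I$. The variable being squared equals $\sum w_I+\sum_{|J|<1}w_J^+\Xi_J+\sum w_I\Xi_I'$. Orthogonality and (6.1) therefore give
$$\sum_J|J|^{-s}(w_J^+)^2+\sum_I\frac{w_I^2}{\pi_I}\lesssim\mathcal E(w). \tag{6.7}$$

**Lemma 6.3** *For every finitely supported $a\ge0$, there is $w\ge0$, supported where $a>0$, with $\mathcal E(w)\le1$ and $(\sum w_Ia_I)^2\ge\mathbf EM(a)^2/8$.*

*Proof* We may assume $a\ne0$. For a finite set $E\subset\mathcal D$, let $\operatorname{cap}E$ be the reciprocal of the least energy of a probability vector on $E$.

The theorem of Lyons (1992) concerns independent percolation on a finite tree. It states that the probability of reaching a set of leaves is at most twice its capacity, the kernel being the reciprocal of the probability of reaching the last common ancestor. Join the unit intervals to a common root and represent each mark by an extra leaf. The theorem then gives
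$$\mathbf P(E\text{ contains a marked interval})\le2\operatorname{cap}E.$$

Let $w^E\ge0$ maximize $2\sum w_I-\mathcal E(w)$ among arrays supported in $E$. Its total mass is $\operatorname{cap}E$, and its potential $\sum_{I'}\kappa(\cdot,I')w^E_{I'}$ equals one on its support.

The potential is at most one everywhere. Indeed, for $I$ outside the support, choose $I_1$ in the support maximizing $\kappa(I,\cdot)$. The tree structure gives, for every $I'$ in the support,
$$\kappa(I_1,I')\ge\min\{\kappa(I_1,I),\kappa(I,I')\}=\kappa(I,I').$$
It follows that the mutual energy of $w^E$ and $w^{E'}$ is at most $\min\{\operatorname{cap}E,\operatorname{cap}E'\}$.

Put $E_t:=\{I:a_I>t\}$, $w:=\int_0^\infty w^{E_t}dt$ and $Q:=\int_0^\infty t\operatorname{cap}E_t\,dt$. Then
$$\sum w_Ia_I\ge Q,\qquad\mathcal E(w)\le2Q,\qquad\mathbf EM(a)^2\le4Q.$$
Divide $w$ by $\sqrt{2Q}$. □

***Proof of Theorem 4.2*** The upper bound follows from Lemmas 3.1 and 3.2. For the lower bound we show that, for finitely supported $w\ge0$,
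$$\mathcal E(w)\le1\quad\Longrightarrow\quad\mathcal R_n\gtrsim\Big(\sum_Iw_I|c_I|\Big)^2. \tag{6.8}$$
Lemma 6.3, applied to finite truncations of $(|c_I|)$, and monotone convergence then finish the proof.

Put $g:=|h_w|$. Separating the intervals no longer than $J$ from the others gives
$$\int_Jg\lesssim\sum_{J'\sim J}w_{J'}^+\ +\ \sum_{i\ge1}2^{-i}\sum_{|I|=2^i|J|,\ I^*\cap J\ne\emptyset}w_I.$$
Consider these terms in the norm $(\sum_J|J|^{-s}y_J^2)^{1/2}$. The first has norm $O(1)$ by (6.7). In the term with index $i$, each $J$ involves $O(1)$ intervals $I$, and each $I$ occurs for $O(2^i)$ intervals $J$. Its squared norm is therefore at most
$$C2^{-i(1-s)}\sum_I|I|^{-s}w_I^2\lesssim2^{-i(1-s)}.$$
Since $s<1$, Lemma 6.1 gives $\|g\|_{(\alpha)}\lesssim1$. Now (6.6), (6.7) and Lemma 6.2 prove (6.8). □

For the examples we need some estimates for a random walk $(S_j)$ with $S_0=0$. Write $\underline S_j:=\min_{i\le j}S_i$. If the steps are centred, nondegenerate and bounded, it is classical (see Kozlov 1976) that, for $x\ge0$,
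$$\mathbb P(\underline S_j\ge-x)\lesssim\frac{1+x}{\sqrt{1+j}},\qquad\mathbb P(\underline S_j\ge0)\gtrsim\frac1{\sqrt{1+j}}. \tag{6.9}$$

**Lemma 6.4** *Let the steps be centred and take two values. Fix $\lambda>0$. Uniformly in $x,y\ge0$ and $z\in\mathbb R$,*
$$\mathbb P\Big(\underline S_j\ge-x,\ S_j\in[z,z+1],\ \min_{3j/4\le i\le j}S_i\ge S_j-y\Big)\lesssim\frac{(1+x)(1+y)}{(1+j)^{3/2}}, \tag{6.10}$$
$$\mathbb E\Big[e^{-\lambda(S_j-z)};\ \underline S_j\ge-x,\ \min_{3j/4\le i\le j}S_i\ge z\Big]\lesssim\frac{1+x}{(1+j)^{3/2}}, \tag{6.11}$$
$$\sum_{j\ge0}\mathbb E\big[e^{-\lambda(x+S_j)};\ \underline S_j\ge-x\big]\lesssim1. \tag{6.12}$$
*Moreover, there is $C_0$ such that, for large $k$ and $z=\frac32\ln k$,*
$$\mathbb P\Big(\underline S_k\ge0,\ \min_{k/2\le i\le k}S_i\ge z,\ S_k\le z+C_0\Big)\gtrsim k^{-3/2}. \tag{6.13}$$

*Proof* Apply (6.9) to the first $\lfloor j/4\rfloor$ steps, and to the last $\lfloor j/4\rfloor$ steps reversed in time and sign. Given these steps, the middle ones place $S_j$ in a prescribed unit interval with probability $O((1+j)^{-1/2})$. This proves (6.10). Summing over unit ranges of $S_j-z$ gives (6.11).

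Consider the walk $x+S_j$, killed when it becomes negative. By the Markov property at its first visit to $[m,m+1]$ and by (6.10), it visits this interval $O((1+m)^2)$ times on average, whatever $x$ is. This gives (6.12).

For (6.13), choose a possible value $t\in[z,z+C_0]$ of $S_k$. Put
$$E_1:=\{S_i\ge0\text{ for }i\le k/2\},\qquad E_2:=\{S_i\ge S_k\text{ for }k/2\le i\le k\}.$$
Let $m=\lfloor k/2\rfloor$. Optional stopping gives $\mathbb E[S_m;E_1]\lesssim1$. By (6.9) and Markov's inequality, $\mathbb P(E_1,S_m\le C\sqrt k)\gtrsim k^{-1/2}$ for large $C$. The de Moivre–Laplace local theorem for the remaining steps yields $\mathbb P(E_1,S_k=t)\gtrsim1/k$. Reversal gives the same bound for $E_2$.

Given $S_k=t$, the path is uniform on a distributive lattice under pointwise maximum and minimum, and both events are increasing. The inequality of Fortuin et al. (1971) says that such events are positively correlated. Hence
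$$\mathbb P(E_1,E_2,S_k=t)\gtrsim k^{-2}/\mathbb P(S_k=t)\gtrsim k^{-3/2}.\qquad\square$$

***Proof of Theorem 5.1*** We take $r>d+1$ and $n$ large.

*Step 1: reduction to a tree.* Let $\mu$ be the law of $\sum\omega_j2^{-j}$, and let $\mathcal T$ be the set of dyadic subintervals of $[0,1)$. Put $a_I:=|I|^d\mu(I)$. Then $\sum_{j(I)=j}a_I^q=2^{-j\tau(q)}$.

In the sense of distributions,
$$F_\delta^{(d+1)}=\sum_{m=0}^d(-1)^m\binom dm\mu(\cdot-m).$$
Write $\psi=\Psi^{(d+1)}$ with $\Psi$ supported in $[-R,R]$. For $I=2^{-j}[l,l+1)$, integration by parts gives
$$c_I=(-1)^{d+1}|I|^d\int\Psi(2^jx-l)\,F_\delta^{(d+1)}(dx). \tag{6.14}$$
Let $a'$ consist of the $d+1$ translates of $a$ on $[0,d+1)$. Then $|c_I|\lesssim\overline{a'}_I$, and $a'$ satisfies (3.1).

There is an interval $I_0$ with $I_0^*\subset(0,1)$ and $c_{I_0}\ne0$. Otherwise (2.2) would make $F_\delta$ of class $C^r$ on $(1/3,2/3)$, contradicting the singularity of $\mu$. For $I\in\mathcal T$, let $I^\dagger$ be the image of $I_0$ under the increasing affine map of $[0,1)$ onto $I$. By (6.14) and self-similarity, $c_{I^\dagger}=a_Ic_{I_0}$.

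Consequently $\sum_{j(I)=j}c_I^2\asymp2^{-j\tau(2)}$ for large $j$, and $\Delta_n\asymp n^{-(\tau(2)+s)/(\gamma+s)}$. Theorem 4.1 settles the case $\alpha\ge0$.

Let $\alpha<0$. We claim that
$$\mathcal R_n\asymp\mathbf EM(a)^2. \tag{6.15}$$
The upper bound follows from Lemmas 3.1 and 3.2 applied to $a'$, since $\mathbf EM(a')^2\le(d+1)\mathbf EM(a)^2$ and $\mathbf EM(a)^2\ge1/n$. For the lower bound, note that $I\mapsto I^\dagger$ is injective and $\kappa(I^\dagger,J^\dagger)\le|I_0|^{-s}\kappa(I,J)$. Transport along this map the weights given by Lemma 6.3 for truncations of $a$, and apply (6.8).

*Step 2: the branching random walk.* Let $q=2$ in (a) and (b), $q=q_0$ in (c), and $q=q_1$ in (d) and (e). Put
$$k:=\Big\lceil\frac{\log_2n}{\gamma+s}\Big\rceil,\qquad\theta:=(\tau(q)+s)\ln2,\qquad\Theta:=(\gamma+s)\ln2,$$
and $V(I):=-q\ln a_I-\theta j(I)$ for $I\in\mathcal T$. We have $\theta<\Theta$ in (a)–(c) and $\theta=\Theta$ in (d), (e).

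An alive interval of generation $j\le k$ is marked with probability of order $e^{-\Theta(k-j)}$, and surely if $j=k$. Later generations therefore do not affect $M(a)$. With
$$H:=\min\{V(I)-\theta(k-j(I)):I\in\mathcal T\text{ marked},\ j(I)\le k\}$$
and $\min\emptyset=\infty$, we obtain
$$M(a)^2=2^{-2k(\tau(q)+s)/q}\,e^{-2H/q}.$$
It remains to show that, in cases (a)–(e) respectively,
$$\mathbf Ee^{-2H/q}\asymp1,\quad k^{-1/2},\quad k^{-3/q},\quad k^{-1/q},\quad1. \tag{6.16}$$

Let $\mu_q$ be defined like $\mu$, with $p_q$ in place of $p$. Then $|I|^s=\mu_q(I)e^{V(I)}$. Call the chain of intervals from $[0,1)$ down to $I$ the *line* of $I$. For any function $\Phi\ge0$,
$$\sum_{j(I)=j}|I|^s\,\Phi(V\text{ along the line of }I)=\mathbb E\big[e^{S_j}\Phi(S_0,\dots,S_j)\big]. \tag{6.17}$$
Here the steps of $S$ equal $-\ln p_q-s\ln2$ and $-\ln(1-p_q)-s\ln2$, with probabilities $p_q$ and $1-p_q$. Their mean is $(D(q)-s)\ln2$. It is negative in (a), zero in (b)–(d) and positive in (e). The same identity holds in every subtree.

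The maximal intervals with $V<-x$ are disjoint, so
$$\mathbf P(V(I)<-x\text{ for some alive }I)\le e^{-x}. \tag{6.18}$$

We also record a second moment bound. Let $N=\sum_{I\in\mathcal T}y_I\mathbb I\{I\text{ marked}\}$ with $y_I\ge0$. Let $N_J$ be the conditional mean of the part of this sum over $I\subseteq J$, given that $J$ is alive. Sorting pairs by their smallest common ancestor gives
$$\mathbf EN^2\le\sum_I\pi_Iy_I^2+\sum_{J\in\mathcal T}|J|^sN_J^2. \tag{6.19}$$

*Step 3: upper bounds in (a)–(c).* In (a), bounding a maximum by a sum and using (6.17) gives
$$\mathbf Ee^{-H}\lesssim\sum_{j\le k}e^{-(\Theta-\theta)(k-j)}\lesssim1.$$

In (b) and (c), fix $b\in(1,6/5]$ with $b\theta<\Theta$, and put
$$Q_j:=\Big(\sum_{I\text{ alive},\ j(I)=j}e^{-bV(I)}\Big)^{1/b}.$$
Bound $e^{-bH}$ by the corresponding sum over marked intervals. Jensen's inequality with respect to the marks and subadditivity of $t\mapsto t^{2/(qb)}$ give
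$$\mathbf Ee^{-2H/q}\lesssim\sum_{j\le k}e^{-c(k-j)}\,\mathbf EQ_j^{2/q}.$$
Since $q>2$ in (c), it suffices to prove, for $j\ge1$ and $x\ge0$,
$$\mathbf EQ_j\lesssim j^{-1/2},\qquad\mathbf P(Q_j\ge e^xj^{-3/2})\lesssim(1+x)e^{-x}. \tag{6.20}$$

For $J$ of generation $i\le j$, let $B_J$ be the sum of $e^{-b(V(I)-V(J))}$ over the alive $I\subseteq J$ of generation $j$ such that $V\ge V(J)$ between $J$ and $I$. By (6.17) and (6.11),
$$\mathbf E[B_J\mid J\text{ alive}]\lesssim(1+j-i)^{-3/2}.$$
Group the terms of $Q_j^b$ by an ancestor $J$ at which $V$ is smallest along the line. Subadditivity, Jensen's inequality and (6.9) for the reversed walk give
$$\mathbf EQ_j\lesssim\sum_{i\le j}\mathbb P(S_i=\underline S_i)(1+j-i)^{-3/(2b)}\lesssim\sum_{i\le j}(1+i)^{-1/2}(1+j-i)^{-5/4}\lesssim j^{-1/2}.$$

For the tail bound put $z:=\frac32\ln j-x$. By (6.18), the probability in (6.20) is at most
$$e^{-x}+\mathbf E\min\Big\{1,\sum e^{-b(V(I)-z)}\Big\},$$
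where the sum is over the alive $I$ of generation $j$ whose line stays at or above $-x$. The lines that stay at or above $z$ from generation $j/2$ on contribute at most $Ce^z(1+x)j^{-3/2}=C(1+x)e^{-x}$, by (6.11).

Group the other lines by an ancestor $J$ minimizing $V$ over the generations in $[j/2,j]$. Let $i=j(J)$, and let the integer $y\ge0$ satisfy $V(J)\in[z-y-1,z-y)$. Given that $J$ is alive, its group contributes at most
$$\mathbf E\big[\min\{1,e^{b(y+1)}B_J\}\mid J\text{ alive}\big]\lesssim e^{9y/10}(1+j-i)^{-9/8},$$
where we used $\min\{1,t\}\le t^{3/4}$.

If $i\ge2j/3$, the mean number of such alive $J$ is $O((1+x)e^{-x-y})$, by (6.17) and (6.10). If $i<2j/3$, we use instead that the line of $J$ stays at or above $-x\ge V(J)-\frac32\ln j$. Then (6.10) gives the same bound with an extra factor $1+\ln j$. This factor is absorbed by $\sum_{i<2j/3}(1+j-i)^{-9/8}\lesssim j^{-1/8}$. Summing over $i$ and $y$ proves (6.20).

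*Step 4: lower bounds in (a) and (b).* Take $y_I=e^{-V(I)/2}$ if $j(I)=k$ and $V(I)$ is the minimum of $V$ along the line of $I$. Take $y_I=0$ otherwise. By (6.17) and reversal,
$$P_k:=\sum\pi_Iy_I^2=\mathbb P\big(\max_{i\le k}S_i\le0\big).$$
This has order $1$ in (a) and $k^{-1/2}$ in (b). Since $\sum y_I^2\mathbb I\{I\text{ marked}\}\le e^{-H/2}N$, we have $P_k^2\le\mathbf Ee^{-H}\,\mathbf EN^2$. It is thus enough to show that $\mathbf EN^2\lesssim P_k$.

Let $j(J)=i$ and $l=k-i$. Let $t$ be the excess of $V(J)$ over the minimum along its line. Then
$$N_J=e^{-V(J)/2}\,\mathbb E[e^{S_l/2};S_l=\underline S_l\le-t]\le e^{-V(J)/2-t/4}\,\mathbb E\big[e^{S_l/4};\max_{m\le l}S_m\le0\big].$$
The last expectation is $O((1+l)^{-3/2})$. In (b) this is (6.11) for $-S$. In (a) the expectation is at most $\mathbb Ee^{cS_l}$, which decays geometrically for small $c>0$.

Generation $i$ therefore contributes at most $C(1+k-i)^{-3}\,\mathbb Ee^{-(S_i-\underline S_i)/2}$ to the last sum in (6.19). This expectation is at most one. In (b) it is $O((1+i)^{-1/2})$ by (6.9), since $S_i-\underline S_i$ has the law of $\max_{m\le i}S_m$. Summing over $i$ gives $\mathbf EN^2\lesssim P_k$.

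*Step 5: upper bounds in (d) and (e).* From now on put $z=\frac32\ln k$ in (c), $z=\frac12\ln k$ in (d), and $z=0$ in (e).

The walk $A_j:=S_j+\theta j$ has steps in some interval $[c_1,C_1]\subset(0,\infty)$. Define
$$\Gamma(t,x):=\mathbb E\sum_{j\ge0}e^{A_j-t}\,\mathbb I\{A_j\le t,\ \underline S_j\ge-x\}.$$
Comparison with a geometric series gives $\Gamma\lesssim1$. In (d), splitting the sum at $j=t/(2C_1)$ and using (6.9) also gives $\Gamma(t,x)\lesssim(1+x)(1+t)^{-1/2}$ for $t\ge0$. Hence, in both (d) and (e),
$$e^z\,\Gamma(t,x)\lesssim1+x\qquad\text{if }x\ge0\text{ and }t+x\ge\theta k/2. \tag{6.21}$$
Because $\theta=\Theta$, the union bound with (6.17), (6.18) and (6.21) gives
$$\mathbf P(H\le z-x)\le e^{-x}+Ce^{z-x}\,\Gamma(z-x+\theta k,x)\lesssim(1+x)e^{-x}.$$
As $q>2$, it follows that $\mathbf Ee^{-2H/q}\lesssim e^{-2z/q}$.

*Step 6: lower bounds in (c)–(e).* Call a line, or a path of $S$, *good* if its values are nonnegative throughout and at least $z$ in all generations $\ge k/2$. Let $N$ count the marked $I$ with a good line that satisfy
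$$\begin{cases}j(I)=k\ \text{ and }\ V(I)\le z+C_0&\text{in (c)},\\ j(I)\le k\ \text{ and }\ V(I)-\theta(k-j(I))\le z&\text{in (d), (e)}.\end{cases}$$
We show that $\mathbf EN\gtrsim1$ and $\sum_J|J|^sN_J^2\lesssim1$. Then (6.19) gives
$$\mathbf P(H\le z+C_0)\ge(\mathbf EN)^2/\mathbf EN^2\gtrsim1,$$
which completes (6.16).

In (c), the bound $\mathbf EN\gtrsim1$ follows from (6.17) and (6.13). In (d) and (e), a path that is good up to time $k$ has $A_k\ge z+\theta k$. Some $j\le k$ then satisfies $z+\theta k-C_1<A_j\le z+\theta k$. Therefore
$$\mathbf EN\gtrsim e^z\,\mathbb P(S\text{ is good up to time }k).$$
In (e) this probability is bounded below, since the drift is positive. In (d), positive correlation of increasing events bounds it below by
$$\mathbb P(\underline S_k\ge0)\,\mathbb P\big(\min_{k/2\le i\le k}S_i\ge z\big)\gtrsim k^{-1/2},$$
by (6.9) and Donsker's theorem.

For the second claim, only intervals $J$ with a good line matter. Write $i=j(J)$ and $v=V(J)$. All the generations in which
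$$N_J\lesssim(1+v)e^{-v} \tag{6.22}$$
holds together contribute at most $C\sum_i\mathbb E[(1+S_i)^2e^{-S_i};\underline S_i\ge0]$. This sum is finite, by (6.12) in (c), (d) and by the positive drift in (e).

In (c), (6.11) gives $N_J\lesssim e^{z-v}(1+v)k^{-3/2}$ for $i\le3k/4$, which is (6.22). For $i>3k/4$ it gives
$$N_J\lesssim e^{z-v}(1+v-z)(1+k-i)^{-3/2}.$$
By (6.11) once more, such a generation contributes at most
$$Ce^z(1+k-i)^{-3}\,\mathbb E\big[(1+S_i-z)^2e^{-(S_i-z)};\text{ good up to }i\big]\lesssim(1+k-i)^{-3},$$
which is summable.

In (d) and (e), (6.17) gives
$$N_J\lesssim e^{z-v}\,\Gamma\big(z-v+\theta(k-i),v\big).$$
Thus (6.22) holds for all $i$ in (e), and for $i\le k/2$ in (d) by (6.21). The remaining generations in (d) contribute at most
$$Ce^z\sum_{i>k/2}\mathbb E\big[e^{-(S_i-z)};\text{ good up to }i\big]\lesssim e^z\,\mathbb P(\underline S_{\lceil k/2\rceil}\ge0)\lesssim1.$$
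Here we used the Markov property at time $\lceil k/2\rceil$, followed by (6.12) and (6.9). □

***Proof of Theorem 5.2*** Fix $\eta\in(0,1)$, then a large integer $B$, and use a wavelet with $r>B+1$. We can write $\widehat F_{W;T}(0)=n^{-1}\sum_iK_T(-Y_i)$, where $K_T*f_\varepsilon=G_T$ and
$$G_T(x):=\frac12-\frac1\pi\int_0^T\frac{\Im\{\varphi_\delta(t)e^{-\mathrm itx}\}}{t}\,dt.$$
We have $\|G_T^{(l)}\|_\infty\lesssim(1+T)^l$ for $0\le l\le B$, and $\|F_\delta-G_T\|_{(-B)}\lesssim T^{-B}$ for $T\ge1$. Put $T_*:=n^{1/(2\sigma+\gamma-\tau(2))}$.

First let $T\le T_*$. The two densities constructed for the lower bound in (6.15) involve $\varepsilon$ only through the number $\beta$. Repeat that construction with $B$ in place of $\beta$ and $n':=\lceil T_*^{2B+2\sigma+1}\rceil$ in place of $n$. For large $B$, case (c) applies. We obtain two members of $\mathcal S(\alpha,L)$ whose difference $h$ is supported in a fixed interval and satisfies
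$$\|h\|_{(-B)}^2\lesssim1/n',\qquad\Big(\int hF_\delta\Big)^2\gtrsim(n')^{-\sigma/(B+\alpha)}(\ln n')^{-3/2}\gtrsim T_*^{-2\sigma-\eta}.$$
On the other hand, $(\int hG_T)^2\lesssim T_*^{2B}/n'\le T_*^{-2\sigma-1}$. The squared bias is therefore at least $cT_*^{-2\sigma-\eta}$ at one of the two densities.

Next let $T>T_*$. Choose $j$ with $2^j\asymp T^{1-\eta}$, and put $h:=\sum_{j(I)=j}c_I\psi_I$. Then
$$\int hF_\delta=\|h\|_2^2\asymp2^{-j(1+\tau(2))},\qquad\Big|\int h(F_\delta-G_T)\Big|\lesssim T^{-\eta B}\|h\|_2.$$
For large $B$ this gives $\int hG_T\gtrsim\|h\|_2^2$. Let $-X$ have the Cauchy density from the proof of Lemma 6.2. Since $\int h=0$, the Cauchy–Schwarz inequality, (6.5) and (2.1) yield
$$\Big(\int hG_T\Big)^2=\Big(\int K_T\cdot(h*f_{-\varepsilon})\Big)^2\lesssim\operatorname{Var}K_T(-Y)\;2^{-2j\beta}\|h\|_2^2.$$
Hence $\operatorname{Var}\widehat F_{W;T}(0)\gtrsim n^{-1}T_*^{(1-\eta)(\gamma-\tau(2))}$. As $\eta$ is arbitrary, the two cases prove the first assertion.

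It remains to compare exponents. In (c), the function $(\tau(q)+s)/q$ has its strict maximum at $q_0>2$. Thus $2\sigma-\tau(2)>s$, and
$$\frac{2\sigma}{2\sigma+\gamma-\tau(2)}<\frac{2\sigma}{\gamma+s}.$$
In (d) and (e) we have $q_0\ge q_1$, so strict concavity gives $\sigma\le\tau'(q_1)<(\gamma-\tau(2))/(q_1-2)$. This is equivalent to
$$\frac{2\sigma}{2\sigma+\gamma-\tau(2)}<\frac2{q_1}.$$
The second assertion now follows from Theorem 5.1. □
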